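# Hereditary Interpolation Forces Refinement for Serial Tense Logics with Tree-Shaped Geometric Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Refining the labelled calculus of a context-free grammar logic with converse gives a cut-free calculus of tree sequents, from which interpolants can be computed. This paper proves a converse. We consider multi-modal tense logics given by geometric frame conditions with tree-shaped antecedents, a class that includes Kracht's primitive tense logics. For such a logic, four properties are equivalent:

1. Tree sequents have componentwise interpolants.
2. Every extension by production rules, over old or new modalities, has Craig interpolation.
3. The compact frames are closed under fibre products.
4. Every frame condition *splits*. That is, once the variable-free types of its universal variables are fixed, one disjunct always holds, and each existential witness can be chosen invariantly from a single universal variable.

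If the frames are also serial, these properties make the logic a fragment of a context-free grammar logic with converse and seriality, with an identity modality if equations occur. It then has a cut-free calculus of tree sequents whose only structural rule is seriality. Craig interpolation for the logic alone does not suffice.

## 1 Introduction

In 1960, Maehara showed how to read an interpolant off a cut-free sequent proof [Mae60]. Many modal logics lack a suitable Gentzen calculus, and so his method was later carried over to nested and labelled sequents [FK15, Kuz16, LTGC20]. In these settings an interpolant is a Boolean combination of formulae attached to the components of a sequent. The induction on proofs thus establishes more than Craig interpolation, and we call the stronger property *componentwise interpolation*.

Labelled calculi exist for all geometric frame conditions [Neg05], but their structural rules create arbitrary graphs of labels. Lyon's method of *refinement* [Lyo21] replaces structural rules by propagation rules, which move formulae along paths described by a grammar. For context-free grammar logics with converse, it recovers the nested calculi of [TIG12] and yields Lyndon interpolation (see also [CLRT21, Lyo26]). This interpolation theorem is *hereditary*: it survives the addition of further modalities and production rules. On the other hand, the disjunctive and existential rules for limited choice and independence of agents in STIT logic resisted elimination, and [Lyo21, Ch. 7] asks which rules admit refinement.

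Several sufficient conditions for interpolation are known. Horn frame conditions give Lyndon interpolation, as do certain convergence conditions over transitive frames [Kuz16, GJK26]. For canonical logics, closure of the frames under bisimulation products gives Craig interpolation [Mar99]. There are also counterexamples for interacting modalities [MA98] and an algebraic characterization by superamalgamation [Mak91]. None of these results recovers a grammar or a calculus from interpolation, which is our aim.

We work with *tree conditions*, that is, geometric sentences whose antecedent is a tree (Def. 1). Their consequents may contain disjunctions, equations and existential quantifiers. There are two main results.

- **Thm. 1** characterizes the sets of tree conditions that have componentwise interpolation, or equivalently hereditary Craig interpolation. They are exactly those in which every condition splits.
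- **Thm. 2** shows that, over serial frames, such a set can be replaced by a context-free grammar with additional serial letters. Every structural rule other than seriality then disappears.

The main difficulty is that a witness in a frame condition may depend on all of the universal variables. We show that interpolation forces it to depend on one. To do so, we choose a minimal coherent system of witnesses and compare two tuples that become equal when a frame of ordered pairs is collapsed to unordered pairs.

Several ingredients are borrowed. The passage from fibre products to interpolation is Marx's argument [Mar99], and the treatment of canonical frames is Fine's [Fin75]. Selecting a disjunct by taking products goes back to McKinsey [McK43]. Our invariance requirement is a form of van Benthem's safety for bisimulation [Ben98], and the minimality argument imitates the construction of minimal sets in topological dynamics.

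### 1.1 Outline of the Paper

Sect. 2 introduces the logics and the interpolation properties. Sect. 3 relates interpolation to fibre products, and Sect. 4 proves Thm. 1. In Sect. 5 we extract the grammar and the refined calculus. Sect. 6 gives applications, and Sect. 7 concludes.

## 2 Preliminaries for Tense Logics and Interpolation

### 2.1 Frames and Tree Conditions

An *alphabet* $\Sigma$ is a countable set of letters in which each $x$ has a converse $\bar x$, with $\bar{\bar x}=x$. The converse of a string is obtained by reversing it and taking the converse of each letter. Formulae are built from propositional variables and $\top,\bot$ with the Boolean connectives and the modalities $\langle x\rangle,[x]$.

A *frame* is a non-empty set with relations $R_x$ such that $R_{\bar x}=R_x^{-1}$. It is *serial* if every world has an $R_x$-successor for every $x\in\Sigma$. For a string $s$, we write $R_s$ for the composite relation, with $R_\varepsilon$ the identity. A frame satisfies the *production* $x\to s$ if $R_s\subseteq R_x$. As in [Lyo21], a *CFCST system* is a set of productions closed under converse.

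A *homomorphism* preserves every $R_x$. It is a *bounded morphism* if, in addition, every $R_x$-successor of $f(a)$ is the image of an $R_x$-successor of $a$. The *$P$-theory* of a world in a model is the set of formulae over the variables $P$ that are true there.

**Definition 1 (Tree Condition).** A *tree* is a conjunction $A(u_1,\dots,u_n)$ of $n-1$ atoms $R_xu_iu_j$ whose underlying undirected graph is a tree on $u_1,\dots,u_n$. An *$A$-tuple* is a tuple of worlds satisfying $A$. A *tree condition* is a sentence
$$\forall \vec u\,\Big(A(\vec u)\to\bigvee_{d=1}^{k}\exists\vec v_d\,H_d(\vec u,\vec v_d)\Big)\qquad(k\ge 0),$$
where $A$ is a tree and each $H_d$ is a finite conjunction of relational atoms and equations. We require each variable of $\vec v_d$ to be linked to some $u_i$ by a chain of conjuncts of $H_d$. These variables are the *witnesses*.

Seriality, productions and arbitrary inclusions $R_s\subseteq R_t$ are tree conditions. So are the Scott–Lemmon conditions, and every primitive tense axiom [Kra96] corresponds to a finite set of tree conditions.

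Throughout, $\mathcal T$ is a set of tree conditions that has at least one frame. Its frames are the *$\mathcal T$-frames*, and $\mathsf L(\mathcal T)$ is the set of formulae valid on them.

**Lemma 1 (Lifting).** Let $f:F\to G$ be a bounded morphism, let $\vec b$ be an $A$-tuple of $G$, and let $f(a)=b_i$. Then $\vec b=f(\vec a)$ for some $A$-tuple $\vec a$ with $a_i=a$. Consequently, $G$ is a $\mathcal T$-frame if each of its worlds is in the image of a bounded morphism from a $\mathcal T$-frame.

*Proof.* Root $A$ at $u_i$ and lift its edges one at a time, using converse letters where needed. For the second claim, lift an $A$-tuple, take witnesses for the lift, and map them to $G$. ∎

### 2.2 Interpolation

A *tree sequent* has the form $A\Rightarrow\Gamma$, where $A$ is a tree and $\Gamma$ is a finite multiset of labelled formulae $u_i:\phi$. We call $u_i:\phi$ true at an $A$-tuple $\vec a$ of a model if $\phi$ is true at $a_i$. The sequent is *valid* on a class of frames if, in every model on the class, some member of $\Gamma$ is true at each $A$-tuple.

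**Definition 2 (Componentwise Interpolation).** An *interpolant* for a valid sequent $A\Rightarrow\Gamma,\Delta$ is a Boolean combination $\mathcal I$ of labelled formulae $u_i:\chi$, using only variables common to $\Gamma$ and $\Delta$, such that at every $A$-tuple of every model on the class:

- if all members of $\Gamma$ are false, then $\mathcal I$ is true;
- if $\mathcal I$ is true, then some member of $\Delta$ is true.

The class has *componentwise interpolation* if every valid $A\Rightarrow\Gamma,\Delta$ has an interpolant.

Writing $\mathcal I$ in conjunctive normal form gives the interpolants of [Lyo21, Sect. 6.2], without the requirement on polarities. For $n=1$, we obtain ordinary Craig interpolation. Tree sequents translate into formulae, so the property depends only on the logic of the class.

**Definition 3 (Hereditary Interpolation).** An *extension* of $\mathcal T$ is given by countably many new letters, each with or without a converse, and a set $S$ of productions over the old and new letters. Its frames are those satisfying $\mathcal T$ and $S$. We say that $\mathcal T$ has *hereditary Craig interpolation* if the logic of every extension has Craig interpolation. (NB. Interpolants may use any modality of the extension.)

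The next lemma is a version of Robinson's joint consistency property. It applies to extensions as well.

**Lemma 2.** For a first-order definable class of frames and a tree $A$, the following are equivalent.

(a) Every valid sequent $A\Rightarrow\Gamma,\Delta$ has an interpolant.

(b) Let $\vec a,\vec b$ be $A$-tuples in models $M_1,M_2$ on the class, over sets of variables $P_1,P_2$. Suppose that $a_i$ and $b_i$ have the same $(P_1\cap P_2)$-theory for each $i$. Then some model on the class has an $A$-tuple $\vec z$ such that each $z_i$ satisfies both the $P_1$-theory of $a_i$ and the $P_2$-theory of $b_i$.

(c) Statement (b) holds for finite $P_1,P_2$.

*Proof.* (a)⇒(b). If there is no such $\vec z$, compactness gives formulae $\alpha_i$ true at $a_i$ and $\beta_i$ true at $b_i$ such that $A\Rightarrow\{u_i:\neg\alpha_i\}_i,\{u_i:\neg\beta_i\}_i$ is valid. An interpolant would be true at $\vec a$ and false at $\vec b$, which is impossible.

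(b)⇒(c) is immediate.

(c)⇒(a). Suppose that a valid $A\Rightarrow\Gamma,\Delta$ has no interpolant. Call a Boolean combination of labelled formulae *shared* if it uses only common variables. By compactness, some $A$-tuple $\vec b$ falsifies $\Delta$ and satisfies every shared consequence of the falsity of $\Gamma$. By compactness again, some $A$-tuple $\vec a$ falsifies $\Gamma$ and satisfies every shared combination true at $\vec b$. Now (c) gives an $A$-tuple falsifying both $\Gamma$ and $\Delta$, a contradiction. ∎

### 2.3 Compact Frames

**Definition 4 (Compact Frame, Fibre Product).** A *compact frame* is a $\mathcal T$-frame with a compact metrizable topology in which each $R_x$ is closed and each variable-free formula defines a clopen set. A *morphism* is a continuous bounded morphism.

The *fibre product* of morphisms $f_1:F_1\to F_0$ and $f_2:F_2\to F_0$ is
$$F_1\times_{F_0}F_2=\{(a,b)\mid f_1(a)=f_2(b)\},$$
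with relations defined coordinatewise. Compact frames are *closed under fibre products* if every non-empty fibre product of compact frames satisfies $\mathcal T$.

A fibre product is compact and metrizable, its relations are closed, and its projections are continuous bounded morphisms. It is therefore a compact frame as soon as it is non-empty and satisfies $\mathcal T$. Finite $\mathcal T$-frames are compact in the discrete topology.

We also need canonical frames. Fix an extension of $\mathcal T$, possibly the trivial one, and a countable set $P$ of variables. Let $C_P$ consist of the $P$-theories of worlds in models on frames of the extension. Put $R_xab$ if $\langle x\rangle\phi\in a$ for every $\phi\in b$. We use the following standard facts [Fin75, BRV01].

- $C_P$ is a metrizable Stone space with closed relations.
- Under the canonical valuation, a formula is true exactly at the theories containing it.
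- For $P'\subseteq P$, restriction $C_P\to C_{P'}$ is a continuous bounded morphism.
- On an $\omega$-saturated model, the map sending a world to its theory is a bounded morphism into $C_P$. Every member of $C_P$ is in the image of such a map.

By Lem. 1, $C_P$ satisfies $\mathcal T$, and the same lifting argument shows that it satisfies the productions of the extension. Hence its $\Sigma$-reduct is a compact frame.

Let $C$ be $C_\emptyset$ for the trivial extension, and call its members *types*. For a compact frame $F$, let $\tau:F\to C$ send each world to its variable-free theory. This is a continuous homomorphism. It is also bounded: if $R_x\,\tau(a)\,c$, then the compact set of $R_x$-successors of $a$ meets the clopen set defined by each $\phi\in c$, and so it meets their intersection. Every morphism commutes with $\tau$.

## 3 Interpolation and Fibre Products

We show that both interpolation properties are equivalent to closure under fibre products.

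**Lemma 3.** Hereditary Craig interpolation implies componentwise interpolation.

*Proof.* We verify Lem. 2(c). Let $M_1,M_2,\vec a,\vec b$ be as stated there, and put $P=P_1\cap P_2$. We may assume that both models are $\omega$-saturated. Then the relation $Z$ of having the same $P$-theory is a bisimulation between them.

Root $A$ at $u_1$. For each $j\neq1$, let $u_i$ be the parent of $u_j$, and write the connecting atom as $R_{x_j}u_iu_j$. Add a letter $r_j$, without a converse, and the production $x_j\to r_j$. In $M_1$, let $R_{r_j}ww'$ hold if and only if

- $R_{x_j}ww'$ holds,
- $w'$ has the $P$-theory of $a_j$, and
- $w=a_i$ implies $w'=a_j$.

Define $R_{r_j}$ in $M_2$ likewise, using $\vec b$.

The relation $Z$ is still a bisimulation. Indeed, let $wZz$ and $R_{r_j}ww'$. If $z=b_i$, answer with $b_j$. Otherwise, any $R_{x_j}$-successor of $z$ that is $Z$-related to $w'$ will do. The other direction is symmetric.

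Thus $a_1$ and $b_1$ have the same $P$-theory in the extended language. By Craig interpolation for the extension and the case $n=1$ of Lem. 2, some world $z_1$ of a model of the extension satisfies the extended theories of both.

Suppose that $z_i$ satisfies the extended theories of $a_i$ and $b_i$, and that $u_j$ is a child of $u_i$. Then $z_i$ satisfies $\langle r_j\rangle\top$. It also satisfies $[r_j]\phi$ for every $\phi$ in the theory of $a_j$ or of $b_j$, since these are the only $R_{r_j}$-successors of $a_i$ and $b_i$. Choose any $R_{r_j}$-successor $z_j$ of $z_i$. As $R_{r_j}\subseteq R_{x_j}$, this process produces the required $A$-tuple. ∎

**Remark 1.** If $\mathcal T$ has no equations, CFCST systems suffice in Lem. 3. First duplicate every world of both models, which preserves $\mathcal T$. The relation $Z$ then respects $\bar r_j$ too, because a predecessor $a_i$ or $b_i$ can be replaced by its duplicate.

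**Lemma 4.** Componentwise interpolation implies closure under fibre products.

*Proof.* Let $f_\ell:F_\ell\to F_0$, for $\ell=1,2$, be morphisms of compact frames. Fix a condition of $\mathcal T$ with antecedent $A$, and an $A$-tuple $(a_i,b_i)_i$ of the fibre product.

Take a variable $p^\ell_X$ for each $\ell\in\{0,1,2\}$ and each $X\subseteq F_\ell$. For $\ell=1,2$, let $M_\ell$ be the model on $F_\ell$ in which $p^\ell_X$ denotes $X$ and $p^0_X$ denotes $f_\ell^{-1}(X)$. Since $f_1(a_i)=f_2(b_i)$, the worlds $a_i$ and $b_i$ agree on all formulae in the common variables. Lem. 2(b) gives a model on a $\mathcal T$-frame with an $A$-tuple $\vec z$. Let $N$ be the connected component of $\vec z$.

If $\phi$ is true throughout $M_\ell$, then $z_1$ satisfies $[s]\phi$ for every string $s$, so $\phi$ is true throughout $N$. Hence, for $z\in N$ and $\ell\in\{0,1,2\}$,
$$U_\ell(z)=\{X\subseteq F_\ell\mid p^\ell_X\text{ is true at }z\}$$
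is an ultrafilter. Let $h_\ell(z)\in F_\ell$ be its limit. We check three properties.

- We have $h_1(z_i)=a_i$ and $h_2(z_i)=b_i$, since the relevant ultrafilters are principal.
- The maps $h_1,h_2$ are homomorphisms. Let $R_xzz'$, and let $X,X'$ be neighbourhoods of $h_\ell(z),h_\ell(z')$. If $X\times X'$ missed $R_x$, then $p^\ell_X\to[x]\neg p^\ell_{X'}$ would be true throughout $M_\ell$ and false at $z$. As $R_x$ is closed, it contains $(h_\ell(z),h_\ell(z'))$.
- We have $f_1h_1=h_0=f_2h_2$, because $f_\ell$ is continuous and sends $U_\ell(z)$ to $U_0(z)$.

So $(h_1,h_2)$ is a homomorphism from $N$ to the fibre product, and it sends $\vec z$ to the given tuple. Some disjunct of the condition has witnesses for $\vec z$. They lie in $N$ by Def. 1, and their images are the witnesses we need. ∎

**Lemma 5.** Closure under fibre products implies hereditary Craig interpolation.

*Proof.* Fix an extension with productions $S$. We verify Lem. 2(c) for $n=1$. The two given theories form a point of $C_{P_1}\times_{C_{P_1\cap P_2}}C_{P_2}$. Interpret all letters of the extension coordinatewise on this set. The resulting frame satisfies $\mathcal T$ by assumption, and it satisfies $S$ because productions are universal Horn sentences.

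Pull back the canonical valuations along the projections; they agree on $P_1\cap P_2$. The projections are bounded morphisms for all letters, so our point satisfies both theories. ∎

## 4 Splitting Frame Conditions

### 4.1 Part I: Analysis

Consider the confluence condition
$$\forall u_1u_2u_3\,\big(R_xu_1u_2\wedge R_xu_1u_3\to\exists v\,(R_xu_2v\wedge R_xu_3v)\big).$$
A tuple of a fibre product has a witness in each factor, but the two witnesses may have different images in $F_0$. This obstacle vanishes if witnesses can be chosen by a recipe that morphisms respect.

**Example 1.** Suppose that $\mathcal T$ makes $R_x$ reflexive, transitive and confluent. For a world $a$ of a compact frame $F$, put
$$t(F,a)=\{v\mid R_xbv\text{ for every }b\text{ with }R_xab\}.$$
The successors of $a$ form a directed set, so $t(F,a)$ is non-empty by compactness. Each of its members witnesses confluence for every tuple starting at $a$.

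Moreover, $f[t(F,a)]=t(G,f(a))$ for every morphism $f:F\to G$. For the inclusion from left to right, lift the successors of $f(a)$. Conversely, let $v'\in t(G,f(a))$, and take any $v\in t(F,a)$. Then $R_x\,f(v)\,v'$, so $v'$ lifts to a successor of $v$, which lies in $t(F,a)$ by transitivity.

Here the witness depends on $u_1$ alone. The following definition describes this situation in general.

**Definition 5 (Safe Choice, Splitting).** Let $c$ be a type and $B$ a finite set. A *safe choice of shape $(c,B)$* assigns a non-empty set $t(F,a)\subseteq F^B$ to each compact frame $F$ and each $a\in F$ of type $c$, in such a way that
$$f[t(F,a)]=t(G,f(a))\quad\text{for every morphism }f:F\to G.$$

A condition of $\mathcal T$ with antecedent $A(u_1,\dots,u_n)$ *splits* if, for every $A$-tuple $\vec c$ of $C$, there are

- a disjunct $\exists v_1\dots v_m\,H$ of the condition,
- an *anchoring* $\iota:\{1,\dots,m\}\to\{1,\dots,n\}$, and
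- safe choices $t_i$ of shape $(c_i,\iota^{-1}(i))$, for $i=1,\dots,n$,

with the following property. If $\vec a$ is an $A$-tuple of type $\vec c$ in a compact frame $F$, and the restriction of $\vec v\in F^m$ to $\iota^{-1}(i)$ lies in $t_i(F,a_i)$ for each $i$, then $H(\vec a,\vec v)$ holds.

**Lemma 6.** If every condition of $\mathcal T$ splits, then compact frames are closed under fibre products.

*Proof.* Let $(a_i,b_i)_i$ be an $A$-tuple of $F_1\times_{F_0}F_2$. The tuples $\vec a,\vec b$ have the same type $\vec c$, for which we take $H,\iota,t_i$ as in Def. 5. By safety, $t_i(F_1,a_i)$ and $t_i(F_2,b_i)$ have the same non-empty image over $F_0$. For each $i$, choose members of the two sets with equal images. Together these give witnesses $\vec v$ for $\vec a$ and $\vec w$ for $\vec b$. The pairs $(v_j,w_j)$ lie in the fibre product and satisfy $H$ there. ∎

We now prove the converse. **For the rest of Parts II and III, assume that compact frames are closed under fibre products.** Fix a condition of $\mathcal T$ with antecedent $A$, and an $A$-tuple $\vec c$ of $C$.

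### 4.2 Part II: Selecting Witnesses

An *instance* is a pair $X=(F,\vec a)$, where $F$ is a compact frame and $\vec a$ is an $A$-tuple of type $\vec c$. An *arrow* between instances is a morphism that sends the first tuple to the second.

By our assumption, two arrows with a common target have a fibre product that is again an instance, and its projections are arrows. Every instance has the arrow $\tau$ to $(C,\vec c)$. We write $X\times Y$ for the fibre product over $(C,\vec c)$.

**Lemma 7.** Some disjunct of the condition holds at every instance.

*Proof.* Otherwise, choose for each disjunct an instance at which it fails. Some disjunct holds at the product of these finitely many instances. Projecting its witnesses gives a contradiction. ∎

Fix such a disjunct $\exists v_1\dots v_m\,H$.

**Definition 6 (Selection).** A *selection* $\Phi$ assigns to each instance $X=(F,\vec a)$ a non-empty closed set
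$$\Phi(X)\subseteq\{\vec v\in F^m\mid H(\vec a,\vec v)\},$$
such that $f[\Phi(X)]\subseteq\Phi(Y)$ for every arrow $f:X\to Y$.

**Lemma 8.** There is a selection $\Phi$ such that

(S1) $f[\Phi(X)]=\Phi(Y)$ for every arrow $f:X\to Y$;

(S2) if $\vec v\in\Phi(X)$ and $\vec w\in\Phi(Y)$, then $(v_j,w_j)_j\in\Phi(X\times Y)$.

*Proof.* Taking all witnesses gives a selection, by Lem. 7. Compact frames form a set up to isomorphism, and selections commute with isomorphisms, so we may regard the selections as a set. By compactness, the pointwise intersection of a chain of selections is a selection. Zorn's lemma gives a selection $\Phi$ that is minimal under pointwise inclusion.

(S1). Define
$$\Phi'(X)=\bigcap\{\,f[\Phi(X')]\mid f:X'\to X\text{ is an arrow}\,\}.$$
This is a closed subset of $\Phi(X)$. Given finitely many arrows into $X$, their iterated fibre product has an arrow to $X$ that factors through each of them. Hence the sets being intersected have the finite intersection property, and $\Phi'(X)\neq\emptyset$.

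Next, let $g:X\to Y$ be an arrow and $\vec v\in\Phi'(X)$. For any arrow $f:Y'\to Y$, the tuple $\vec v$ is the projection of a member of $\Phi(X\times_YY')$. The other projection of that member lies in $\Phi(Y')$ and is sent to $g(\vec v)$ by $f$. Thus $g(\vec v)\in\Phi'(Y)$. So $\Phi'$ is a selection, and minimality gives $\Phi'=\Phi$, which is (S1).

(S2). Fix $Y$ and $\vec w\in\Phi(Y)$, and define
$$\Phi''(X)=\{\vec v\mid (v_j,w_j)_j\in\Phi(X\times Y)\}.$$
This is a closed subset of $\Phi(X)$. It is non-empty by (S1), applied to the projection $X\times Y\to Y$. An arrow $X\to X'$ induces an arrow $X\times Y\to X'\times Y$, so $\Phi''$ is a selection. By minimality, $\Phi''=\Phi$. ∎

### 4.3 Part III: Anchoring Witnesses

Fix $\Phi$ as in Lem. 8. For tuples $\vec a,\vec b$ of equal length and a set $I$ of positions, let $\vec a\bowtie_I\vec b$ agree with $\vec a$ on $I$ and with $\vec b$ elsewhere.

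An *$I$-configuration* is a quintuple $(F,\vec a,\vec b,\vec v,\vec w)$ such that

- $(F,\vec a)$ and $(F,\vec b)$ are instances,
- $\vec a\bowtie_I\vec b$ and $\vec b\bowtie_I\vec a$ are $A$-tuples, and
- $\vec v\in\Phi(F,\vec a)$ and $\vec w\in\Phi(F,\vec b)$.

**Lemma 9 (Exchange).** For each $I\subseteq\{1,\dots,n\}$ there is $J\subseteq\{1,\dots,m\}$ such that every $I$-configuration satisfies
$$\vec v\bowtie_J\vec w\ \in\ \Phi(F,\ \vec a\bowtie_I\vec b).\tag{$*$}$$

*Proof.* We first find a set $J$ for a single configuration. Let $D=F\times_CF$, and let $\sigma$ be the automorphism of $D$ that swaps coordinates. Let $q:D\to Q$ identify each $z$ with $\sigma(z)$. Give $Q$ the quotient topology and the images of the relations of $D$.

The space $Q$ is compact and metrizable, and its relations are closed. Since $\sigma$ is an automorphism, $q$ is a bounded morphism. By Lem. 1, $Q$ is a $\mathcal T$-frame. Variable-free formulae define clopen sets in $Q$ because they do so in $D$. Thus $q$ is a morphism of compact frames.

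Consider the tuples $\vec y,\vec z$ of $D$ given by
$$y_i=(a_i,b_i),\qquad z_i=\begin{cases}(a_i,b_i)&\text{if }i\in I,\\(b_i,a_i)&\text{if }i\notin I.\end{cases}$$
Both are $A$-tuples of type $\vec c$, and $q(\vec y)=q(\vec z)$. By (S1),
$$q[\Phi(D,\vec y)]=\Phi(Q,q(\vec y))=q[\Phi(D,\vec z)].$$
By (S2), $(v_j,w_j)_j\in\Phi(D,\vec y)$. So $\Phi(D,\vec z)$ contains a tuple whose $j$-th entry is either $(v_j,w_j)$ or $(w_j,v_j)$, for each $j$. Let $J$ be the set of positions of the first kind. The first projection is an arrow $(D,\vec z)\to(F,\vec a\bowtie_I\vec b)$, and applying it gives $(*)$.

Now suppose that no $J$ works for all configurations, and choose a counterexample for each of the $2^m$ sets $J$. By (S2), their product over $C$ is an $I$-configuration. It satisfies $(*)$ for some $J$ by the first part. Projecting to the counterexample chosen for this $J$ gives a contradiction. ∎

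**Lemma 10.** There are an anchoring and safe choices as required by Def. 5 for $\vec c$.

*Proof.* Deleting an edge of $A$ divides its positions into two sides, $I$ and $I^c$. Take $J$ for $I$ from Lem. 9, and write $\mathrm{pr}_J$ for projection to $J$. Three special cases of $(*)$ give the following.

1. Taking $\vec b=\vec a$ shows that each $\Phi(F,\vec a)$ is closed under $\bowtie_J$.
2. Suppose that the instances $(F,\vec a)$ and $(F,\vec b)$ agree on $I$. The two mixed tuples are then $\vec b$ and $\vec a$, so $(*)$ gives $\mathrm{pr}_J\Phi(F,\vec a)\subseteq\mathrm{pr}_J\Phi(F,\vec b)$. By symmetry, these sets are equal.
3. If they agree on $I^c$, then likewise $\mathrm{pr}_{J^c}\Phi(F,\vec a)=\mathrm{pr}_{J^c}\Phi(F,\vec b)$.

Let a witness position $j$ orient the edge towards $I$ if $j\in J$, and towards $I^c$ otherwise. Doing this for every edge, each $j$ determines an orientation of $A$. Partition $\{1,\dots,m\}$ into *blocks* of positions that determine the same orientation.

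The sets $K$ for which $\Phi(F,\vec a)$ is closed under $\bowtie_K$ are closed under complement. They are also closed under intersection, since
$$\vec v\bowtie_{K\cap K'}\vec w=(\vec v\bowtie_K\vec w)\bowtie_{K'}\vec w.$$
By item 1, they therefore include every block. Hence
$$\Phi(F,\vec a)=\prod_{B\text{ a block}}\mathrm{pr}_B\Phi(F,\vec a).\tag{$**$}$$

Every orientation of a finite tree has a sink. For each block $B$, choose a sink $u_i$ of its orientation, and put $\iota(j)=i$ for all $j\in B$. We claim that $\mathrm{pr}_B\Phi(F,\vec a)$ depends only on $F$ and $a_i$.

Let $(F,\vec b)$ be another instance with $b_i=a_i$. Pass from $\vec a$ to $\vec b$ by replacing the branches at $u_i$ one at a time. Each intermediate tuple is an $A$-tuple of type $\vec c$. Each step changes only the far side of an edge that points towards $u_i$. By item 2 or item 3, it leaves the projection to $B$ unchanged, which proves the claim.

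Finally, let $a\in F$ have type $c_i$. By Lem. 1 applied to $\tau$, there is an instance $(F,\vec a)$ with $a_i=a$. Define
$$t_i(F,a)=\mathrm{pr}_{\iota^{-1}(i)}\Phi(F,\vec a).$$
By the claim and $(**)$, this is independent of $\vec a$. It is a safe choice by (S1). Moreover, $(**)$ gives $\Phi(F,\vec a)=\prod_it_i(F,a_i)$, and all members of this set satisfy $H$. ∎

**Theorem 1 (Characterization).** For a set $\mathcal T$ of tree conditions, the following are equivalent.

(i) The $\mathcal T$-frames have componentwise interpolation.

(ii) $\mathcal T$ has hereditary Craig interpolation.

(iii) Compact frames are closed under fibre products.

(iv) Every condition of $\mathcal T$ splits.

If $\mathcal T$ has no equations, it suffices in (ii) to consider extensions by CFCST systems.

*Proof.* Lem. 3–5 give the equivalence of (i)–(iii). Lem. 6 gives (iv)⇒(iii), and Lem. 7–10 give (iii)⇒(iv). The last statement follows from Rmk. 1. ∎

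## 5 Refining Labelled Calculi via Splittings

Assume now that all $\mathcal T$-frames are serial and that the conditions of Thm. 1 hold. Every variable-free formula is then equivalent to $\top$ or $\bot$, so $C$ has a single point. Each condition of $\mathcal T$ thus comes with one disjunct and one anchoring.

**Definition 7 (The Grammar $S$).** Add a letter $e$ for equality. For each condition, with chosen disjunct $\exists v_1\dots v_m\,H$ and anchoring $\iota$, add letters $g_1,\dots,g_m$. All new letters have converses.

The variable $u_i$ has *anchor* $u_i$ and *suffix* $\omega(u_i)=\varepsilon$. The variable $v_j$ has anchor $u_{\iota(j)}$ and suffix $\omega(v_j)=g_j$. For variables $z,z'$, let $\pi$ be the string along the simple path in $A$ from the anchor of $z$ to the anchor of $z'$, and put
$$s(z,z')=\overline{\omega(z)}\ \pi\ \omega(z').$$
The CFCST system $S$ is the closure under converse of the following productions:

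- $x\to s(z,z')$, for each conjunct $R_xzz'$ of a chosen disjunct;
- $e\to s(z,z')$, for each conjunct $z=z'$ of a chosen disjunct;
- $e\to\varepsilon$ and $e\to\bar e$, together with $x\to exe$ for every letter $x$.

An *$S$-frame* satisfies $S$, interprets $e$ as the identity, and is serial for the letters of $\Sigma$ and the letters $g_j$. (NB. The letters $\bar g_j$ need not be serial. If no equations occur, $e$ can be omitted.)

**Lemma 11.** The $\Sigma$-reduct of every $S$-frame is a $\mathcal T$-frame, and every compact frame is the reduct of an $S$-frame.

*Proof.* Given an $A$-tuple $\vec a$ in an $S$-frame, let $v_j$ be any $R_{g_j}$-successor of $a_{\iota(j)}$. Each conjunct of $H$ then holds by its production.

Conversely, let $F$ be compact. For each condition, each $i$ and each $a\in F$, choose one member of $t_i(F,a)$, and let $g_j(a)$ be its $j$-th entry, for $j\in\iota^{-1}(i)$. Interpret the letter $g_j$ by the graph of this function, and $e$ by the identity. For every $A$-tuple $\vec a$, the worlds $g_j(a_{\iota(j)})$ satisfy $H$.

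Consider a walk in $F$ labelled $s(z,z')$. Its middle part matches a simple path of $A$, and it extends to an $A$-tuple by seriality. Since the $g_j$ are functions, the endpoints of the walk are the values of $z$ and $z'$ for this tuple. They therefore satisfy the conjunct in question. The remaining productions hold because $R_e$ is the identity. ∎

We use the refined calculus $\mathsf{Km}(S)\mathsf L$ of [Lyo21], with seriality added and with the initial rule adapted to equality. Formulae are in negation normal form.

For a set $\mathcal R$ of relational atoms, write $w\leadsto_xu$ if some walk from $w$ to $u$ in $\mathcal R$ spells a string derivable from $x$ in $S$. An atom with letter $y$ may be traversed backwards, and is then read as $\bar y$. The initial sequents are $\mathcal R\Rightarrow w:\top,\Gamma$ and
$$\mathcal R\Rightarrow w:p,\ u:\neg p,\ \Gamma\qquad\text{where }w\leadsto_eu.$$
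The rules are:

$$\frac{\mathcal R\Rightarrow w:\phi,\ w:\psi,\ \Gamma}{\mathcal R\Rightarrow w:\phi\vee\psi,\ \Gamma}\ (\vee)\qquad
\frac{\mathcal R\Rightarrow w:\phi,\ \Gamma\qquad\mathcal R\Rightarrow w:\psi,\ \Gamma}{\mathcal R\Rightarrow w:\phi\wedge\psi,\ \Gamma}\ (\wedge)$$

$$\frac{\mathcal R,R_xwu\Rightarrow u:\phi,\ \Gamma}{\mathcal R\Rightarrow w:[x]\phi,\ \Gamma}\ ([x])\qquad
\frac{\mathcal R\Rightarrow w:\langle x\rangle\phi,\ u:\phi,\ \Gamma}{\mathcal R\Rightarrow w:\langle x\rangle\phi,\ \Gamma}\ (Pr)\qquad
\frac{\mathcal R,R_xwu\Rightarrow\Gamma}{\mathcal R\Rightarrow\Gamma}\ (d)$$

In $([x])$ and $(d)$, the label $u$ is fresh. In $(Pr)$, we require $w\leadsto_xu$. In $(d)$, the label $w$ occurs in the conclusion, and $x$ is a letter of $\Sigma$ or some $g_j$. Read upwards, the rules change $\mathcal R$ only by adding a leaf, so a proof of $\Rightarrow w:\phi$ consists of tree sequents with root $w$.

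**Theorem 2 (Refinement).** Let $\mathcal T$ be a set of tree conditions whose frames are serial, and suppose that it has componentwise or hereditary Craig interpolation. Let $S$ be as in Def. 7; it is finite if $\Sigma$ and $\mathcal T$ are. For a formula $\phi$ over $\Sigma$, the following are equivalent.

(a) $\phi\in\mathsf L(\mathcal T)$.

(b) $\phi$ is valid on all $S$-frames.

(c) $\Rightarrow w:\phi$ is provable in the calculus above.

*Proof.* A formula outside $\mathsf L(\mathcal T)$ is refuted on a canonical frame, which is compact. Hence Lem. 11 gives (a)⇔(b).

For (c)⇒(b), note that $R_s\subseteq R_x$ in an $S$-frame whenever $s$ is derivable from $x$. So the initial sequents are valid and the rules preserve validity.

For (b)⇒(c), suppose that there is no proof, and run a fair bottom-up proof-search. It has a branch that contains no initial sequent and on which every applicable rule instance is eventually treated. Let $\mathcal R^*$ and $\Gamma^*$ collect the atoms and the labelled formulae of this branch.

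On the labels, interpret each letter $x$ by $\leadsto_x$, computed in $\mathcal R^*$. These relations respect converses and satisfy $S$. By $(d)$, they are serial for the required letters. The last group of productions makes $\leadsto_e$ an equivalence relation and a congruence. The quotient by it is therefore an $S$-frame.

Make $p$ true at a class if $u:\neg p\in\Gamma^*$ for some member $u$ of the class. By induction on $\psi$, whenever $u:\psi\in\Gamma^*$, the formula $\psi$ is false at the class of $u$. The case of a variable uses the absence of initial sequents. The case of $\langle x\rangle$ uses $(Pr)$ and the congruence property, and the other cases follow from the corresponding rules. Thus $\phi$ is refuted on an $S$-frame. ∎

## 6 Applications: Universal Classes, Confluence and STIT Logics

For universal frame conditions, no letters $g_j$ are needed, and the antecedents need not be trees.

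**Corollary 1.** Let $\mathcal K$ be the non-empty class of serial frames satisfying some set of universal sentences. Then $\mathcal K$ has componentwise interpolation if and only if its logic is that of the serial frames satisfying some set of inclusions $R_s\subseteq R_x$ and $R_s\subseteq R_\varepsilon$ over $\Sigma$.

*Proof.* Such inclusions and seriality are preserved by fibre products, so Thm. 1 gives the direction from right to left.

For the converse, let $\mathcal T$ consist of seriality and all witness-free tree conditions true in $\mathcal K$. We show that $\mathcal K$ has the logic $\mathsf L(\mathcal T)$. Let $h:U\to F$ be the unravelling of a $\mathcal T$-frame at any world. Take a constant for each node of $U$. To the axioms of $\mathcal K$, add the edges of $U$ and the negations of all atoms and equations on $U$ whose $h$-image is false.

This theory is consistent, since a finite inconsistent part would give a condition of $\mathcal T$ that fails in $F$. In a model of it, the constants form a serial substructure. This substructure belongs to $\mathcal K$, and $h$ induces a bounded morphism from it to $F$. So the two logics coincide.

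Now apply Thm. 1 to $\mathcal T$. As there is only one type, each witness-free condition has a disjunct that holds at every $A$-tuple of every compact frame. The productions of Def. 7 for these disjuncts are inclusions of the stated form. They hold in all compact frames and, with seriality, imply $\mathcal T$, by the proof of Lem. 11. Hence they determine $\mathsf L(\mathcal T)$. ∎

**Example 2.** The new letters cannot be avoided in general. By Ex. 1 and Lem. 6, the tense logic of confluent preorders has hereditary Craig interpolation. Its grammar is the closure under converse of
$$x\to\varepsilon,\qquad x\to xx,\qquad x\to\bar xg.$$
Every preorder becomes confluent when a top element is added. So every inclusion as in Cor. 1 that holds on confluent preorders holds on all preorders, and such inclusions cannot determine this logic.

Since finite frames are compact, a single finite frame can show that a condition does not split. We illustrate this with the two STIT rules mentioned in the introduction.

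Take a letter $\Box$ and letters $1,\dots,n$ for $n\ge1$ agents. All are interpreted by equivalence relations, with $R_i\subseteq R_\Box$. Independence of agents is the tree condition
$$\forall u_1\dots u_n\Big(\bigwedge_{i\ge2}R_\Box u_1u_i\to\exists v\bigwedge_iR_iu_iv\Big).$$
For $k\ge1$, the limit of $k$ choices is given, for each agent $i$, by
$$\forall u_0\dots u_k\Big(\bigwedge_{j\ge1}R_\Box u_0u_j\to\bigvee_{j<l}R_iu_ju_l\Big).$$
For $k=0$ no limit is imposed.

**Corollary 2.** These frames have componentwise interpolation if and only if $k=1$, or $n=1$ and $k=0$.

*Proof.* In the listed cases, independence is redundant and the other conditions are productions. They are therefore preserved by fibre products.

If $k\ge2$, take one $R_\Box$-class with two worlds, which only agent 1 distinguishes. Each disjunct of that agent's choice condition fails at some tuple, so the condition does not split.

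If $k=0$ and $n\ge2$, take the $R_\Box$-class $\{0,1\}^2$. Let agent 1 determine the first coordinate and agent 2 the second, and give the other agents one choice each. The witness for independence is unique, and it depends on both $u_1$ and $u_2$. So this condition does not split. ∎

In the remaining cases, then, no reformulation of the calculus can support the componentwise interpolation lemma.

**Remark 2.** Craig interpolation for $\mathsf L(\mathcal T)$ alone does not imply the conclusion of Thm. 2. Consider the serial frames with $R_x=R_y\cup R_z$. Their logic is a definitional extension of the serial tense logic in $y,z$, so it has Craig interpolation.

Suppose that it were determined by the $S$-frames of some system $S$. Neither $\langle x\rangle p\to\langle y\rangle p$ nor $\langle x\rangle p\to\langle z\rangle p$ is a theorem. So one $S$-frame has an $R_x$-edge outside $R_y$, and another has an $R_x$-edge outside $R_z$. Their direct product is an $S$-frame that refutes the theorem $\langle x\rangle p\to\langle y\rangle p\vee\langle z\rangle p$, a contradiction.

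## 7 Conclusion and Future Work

For tense logics given by tree conditions, we have determined exactly when componentwise interpolation holds: every condition must split. Over serial frames, a splitting turns the labelled calculus into a grammar-based calculus of tree sequents. In that setting, every logic to which the componentwise method of interpolation applies is a fragment of a context-free grammar logic with converse, seriality and an identity modality.

Three questions remain open here. First, Thm. 1 does not assume seriality, but Thm. 2 does. Without it, the splitting may vary with infinitely many types, and we do not know when finitely many variable-free tests can replace them. Second, for a finite serial theory there are finitely many choices of disjuncts and anchorings, and hence finitely many candidate grammars, but our proof does not say how to find a correct one. Last, we do not know whether hereditary Craig interpolation implies hereditary Lyndon interpolation. This would follow if the safe choices could always be taken to respect closed bisimulations as well as morphisms.
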